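# A Short Proof and a Correction of a Continuity Theorem for Strictly Pseudomonotone Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Zuo, Wei, and Chen asserted that the Pareto solution mapping of a parametric vector variational inequality on a polyhedron is both lower and upper semicontinuous, under continuity, strict pseudomonotonicity, solvability, and boundedness assumptions. We give a short, self-contained proof of the lower semicontinuity, without the boundedness assumption. The upper semicontinuity is false, even for two strongly monotone affine functions on an interval. When strict pseudomonotonicity holds for all nonzero nonnegative weights, as in their definition, their hypotheses do imply Hausdorff continuity, and the constraint set need only be closed and convex. In that setting we also characterize the parameters at which upper semicontinuity holds and recover the continuity of the weak Minty solution mapping.

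## 1. Introduction

Vector variational inequalities (VVIs, for short) go back to Giannessi [1]. A basic stability question is how their Pareto solutions move when the data depend on a parameter. The main theorem of Zuo, Wei, and Chen [2, Theorem 16] states that, for a strictly pseudomonotone VVI on a polyhedron satisfying a solvability and boundedness assumption, the Pareto solution mapping is continuous in the sense of Berge. Our purpose is to find a simple proof of as much of this statement as is true.

The usual approach is scalarization. Cheng and Zhu [3] used it to prove lower semicontinuity of weak solutions; see also [4]. For Pareto solutions, Gong and Yao [5] and Li et al. [6] combined it with density results. Chen and Li [7] treated strictly monotone VVIs on polyhedra, where an exact scalarization formula of Lee and Yen [8] is available, and [2] follows this route.

Unbounded constraint sets require additional care. Crouzeix [9] characterized nonemptiness and compactness of the solution set of a scalar pseudomonotone problem. Zhong et al. [10] obtained path connectedness of weak solution sets on unbounded sets under strict pseudomonotonicity. Hieu [11] studied the dependence on the weights in the monotone case through a stability theorem from [12]. The lower semicontinuity proof in [2] has a gap for unbounded sets, because it takes a sequence of solutions at varying parameters to be bounded.

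*The theorem of [2] cannot be proved as stated, since its upper semicontinuity half is false* (Example 6). We prove the lower semicontinuity half at full strength (Theorem 4). The simplification is to follow, instead of a perturbed solution, the point where the segment leading to it crosses a fixed sphere. One inequality then gives both uniqueness and continuity of the scalarized solution, and no bound on solutions is needed. The only quoted result in this proof is Farkas' lemma. The same argument gives a correct replacement for the false half when strict pseudomonotonicity holds for all nonzero nonnegative weights (Theorem 8).

Section 2 fixes the notation, recalls the assertion of [2], and proves the scalarization formulas. Section 3 contains the short proof, the counterexample, and the corrected theorem. Section 4 concludes.

## 2. Preliminaries

Throughout, $K\subset\mathbb R^n$ is nonempty, closed, and convex, $\Omega$ is a nonempty subset of a Euclidean space, and $F_1,\dots,F_p:K\times\Omega\to\mathbb R^n$ are continuous. Put $C:=\mathbb R^p_+$, $\Delta:=\{\xi\in C:\|\xi\|=1\}$, $\Delta^+:=\Delta\cap\operatorname{int}C$, and

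$$F(x,\mu)(v):=\big(\langle F_i(x,\mu),v\rangle\big)_{i=1}^p,\qquad f_\xi:=\sum_{i=1}^p\xi_iF_i .$$

The Pareto, weak Pareto, weak Minty, and scalarized solution sets are, respectively,

$$\begin{aligned}
S(\mu)&:=\{x\in K: F(x,\mu)(y-x)\notin -C\setminus\{0\},\ \forall y\in K\},\\
S^w(\mu)&:=\{x\in K: F(x,\mu)(y-x)\notin -\operatorname{int}C,\ \forall y\in K\},\\
S^w_M(\mu)&:=\{x\in K: F(y,\mu)(x-y)\notin \operatorname{int}C,\ \forall y\in K\},\\
S_\xi(\mu)&:=\{x\in K: \langle f_\xi(x,\mu),y-x\rangle\ge0,\ \forall y\in K\}.
\end{aligned}$$

A function $H:K\to\mathbb R^n$ is *strictly pseudomonotone* if, for all distinct $x,y\in K$,

$$\langle H(x),y-x\rangle\ge0\ \Longrightarrow\ \langle H(y),y-x\rangle>0. \tag{1}$$

**Definition 1.** Let $G:\Omega\rightrightarrows\mathbb R^n$ have nonempty values, and let $\mu_0\in\Omega$.

(i) $G$ is *lower semicontinuous* (l.s.c.) at $\mu_0$ if each open set meeting $G(\mu_0)$ meets $G(\mu)$ for all $\mu$ near $\mu_0$.

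(ii) $G$ is *upper semicontinuous* (u.s.c.) at $\mu_0$ if each open set containing $G(\mu_0)$ contains $G(\mu)$ for all $\mu$ near $\mu_0$. It is *continuous* if it is both l.s.c. and u.s.c.

(iii) $G$ is *Hausdorff continuous* at $\mu_0$ if $h(G(\mu),G(\mu_0))\to0$ as $\mu\to\mu_0$, where

$$h(A,B):=\max\Big\{\sup_{a\in A}\operatorname{dist}(a,B),\ \sup_{b\in B}\operatorname{dist}(b,A)\Big\}.$$

Property (iii) implies (i). It also implies upper semicontinuity at $\mu_0$ when $G(\mu_0)$ is compact, because an open set containing a compact set contains an $\varepsilon$-neighborhood of it.

We consider the following assumptions, each required for every $\mu\in\Omega$.

- (A) $S(\mu)$ is bounded, and $S_\xi(\mu)\neq\emptyset$ for all $\xi\in\Delta^+$.
- (P) $f_\xi(\cdot,\mu)$ is strictly pseudomonotone for all $\xi\in\Delta$.
- (P⁺) $f_\xi(\cdot,\mu)$ is strictly pseudomonotone for all $\xi\in\Delta^+$.

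Theorem 16 of [2] asserts that *$S$ is continuous on $\Omega$ if $K$ is polyhedral, (A) holds, and each $F(\cdot,\mu)$ is strictly $\xi$-pseudomonotone.* By [2, Definition 4], the last condition is (P), although the wording of [2, Lemma 15] also permits the weaker reading (P⁺). Our proof of lower semicontinuity and our counterexample to upper semicontinuity apply under both readings.

We use two textbook facts [13]. *Farkas' lemma* says that if $\langle b,v\rangle\le0$ whenever $\langle d_j,v\rangle\le0$ for $j=1,\dots,m$, then $b$ is a nonnegative combination of $d_1,\dots,d_m$. The *separation theorem* says that for disjoint nonempty convex sets $A,B\subset\mathbb R^p$ there is a unit vector $\xi$ with $\langle\xi,a\rangle\ge\langle\xi,b\rangle$ for all $a\in A$ and $b\in B$.

The next formulas are due to Lee and Yen [8] and Lee et al. [14]. We prove them to keep the paper self-contained. Part (i) uses the classical duality argument of linear vector optimization (cf. Isermann [15]). Part (ii) is needed only for Theorem 8.

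**Lemma 2.** *Let $\mu\in\Omega$.*

(i) *$\bigcup_{\xi\in\Delta^+}S_\xi(\mu)\subseteq S(\mu)$, with equality if $K$ is polyhedral.*

(ii) *$\bigcup_{\xi\in\Delta}S_\xi(\mu)=S^w(\mu)$.*

*Proof.* We have $\langle f_\xi(x,\mu),v\rangle=\langle\xi,F(x,\mu)(v)\rangle$. The functional $\langle\xi,\cdot\rangle$ is negative on $-C\setminus\{0\}$ for $\xi\in\Delta^+$, and on $-\operatorname{int}C$ for $\xi\in\Delta$. This gives "$\subseteq$" in both parts.

(i) Let $K=\{y:\langle a_j,y\rangle\le b_j,\ j=1,\dots,m\}$ and $x\in S(\mu)$. Put $c_i:=F_i(x,\mu)$ and $J:=\{j:\langle a_j,x\rangle=b_j\}$. Suppose that $\langle c_i,v\rangle\le0$ for all $i$ and $\langle a_j,v\rangle\le0$ for $j\in J$. Then $x+sv\in K$ for small $s>0$, so $x\in S(\mu)$ forces every $\langle c_i,v\rangle$ to vanish. Farkas' lemma therefore gives $\lambda_i,\nu_j\ge0$ with $-\sum_ic_i=\sum_i\lambda_ic_i+\sum_{j\in J}\nu_ja_j$. Hence

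$$\Big\langle\sum_i(1+\lambda_i)c_i,\ y-x\Big\rangle=\sum_{j\in J}\nu_j\big(b_j-\langle a_j,y\rangle\big)\ge0,\qquad\forall y\in K.$$

Normalizing $(1+\lambda_i)_{i=1}^p$ gives $\xi\in\Delta^+$ with $x\in S_\xi(\mu)$.

(ii) If $x\in S^w(\mu)$, separate the convex set $F(x,\mu)(K-x)$ from $-\operatorname{int}C$ by a unit vector $\xi$. Since $\langle\xi,\cdot\rangle$ is bounded above on $-\operatorname{int}C$, we have $\xi\in\Delta$, and its supremum there is $0$. Thus $x\in S_\xi(\mu)$. □

## 3. Continuity Results

Both theorems below rest on the following lemma. Cutting a segment at a sphere is a familiar device from coercivity arguments for variational inequalities, and we claim no novelty for the device itself.

**Lemma 3.** *Let $T$ be a metric space and let $g:K\times T\to\mathbb R^n$ be continuous. Suppose that, for every $t\in T$, $g(\cdot,t)$ is strictly pseudomonotone and some $u(t)\in K$ satisfies $\langle g(u(t),t),y-u(t)\rangle\ge0$ for all $y\in K$. Then $u(t)$ is the only such point, and $u$ is continuous.*

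*Proof.* By (1),

$$\langle g(z,t),z-u(t)\rangle>0,\qquad\forall z\in K\setminus\{u(t)\}, \tag{2}$$

so no $z\ne u(t)$ is a solution.

Suppose that $t_k\to t$ and $\|u(t_k)-u(t)\|>\varepsilon>0$ for all $k$. Let $z_k\in K$ be the point of the segment $[u(t),u(t_k)]$ at distance $\varepsilon$ from $u(t)$. As $z_k-u(t)$ is a negative multiple of $z_k-u(t_k)$, inequality (2) at $t_k$ gives

$$\langle g(z_k,t_k),z_k-u(t)\rangle<0 .$$

A cluster point $z\in K$ of $\{z_k\}$ then satisfies $\|z-u(t)\|=\varepsilon$ and $\langle g(z,t),z-u(t)\rangle\le0$, contradicting (2). □

**Theorem 4.** *Let $K$ be polyhedral, let (P⁺) hold, and let $S_\xi(\mu)\ne\emptyset$ for all $\xi\in\Delta^+$ and $\mu\in\Omega$. Then $S$ is l.s.c. on $\Omega$.*

*Proof.* Let $V$ be open and $x_0\in S(\mu_0)\cap V$. By Lemma 2(i), $x_0\in S_\xi(\mu_0)$ for some $\xi\in\Delta^+$. By Lemma 3 with $g=f_\xi$, we have $S_\xi(\mu)=\{u(\mu)\}$, where $u$ is continuous and $u(\mu_0)=x_0$. Hence $u(\mu)\in S(\mu)\cap V$ for $\mu$ near $\mu_0$. □

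*Remark 5.* Theorem 4 contains the lower semicontinuity half of [2, Theorem 16] and does not assume that $S(\mu)$ is bounded. The proof in [2] quotes the scalarization formula and Berge's theorem on unions. In its Lemma 15 it also infers that a sequence $y_k\in S(\mu_k)$ is bounded because each $S(\mu_k)$ is bounded, which is not a valid inference for unbounded $K$. Lemma 3 needs no such step, because the points $z_k$ lie on a fixed sphere.

We now show that the other half of [2, Theorem 16] fails.

*Example 6.* Let $K=[0,3]$, $\Omega=[0,1]$, and

$$F_1(x,\mu)=x-\mu,\qquad F_2(x,\mu)=x-\mu-1 .$$

For $\xi\in\Delta$, the affine function $f_\xi(\cdot,\mu)$ has slope $\xi_1+\xi_2\ge1$, and $S_\xi(\mu)=\{\mu+\xi_2/(\xi_1+\xi_2)\}$. Thus $K$ is a compact polyhedron, and (A) and (P) hold.

If $x\le\mu$, then $F_1\le0$ and $F_2<0$, so the test point $y=3$ shows that $x\notin S(\mu)$. If $x\ge\mu+1$, then $F_1>0$ and $F_2\ge0$, so $y=0$ shows the same. For the remaining $x$ we have $F_1>0>F_2$, and the two entries of $F(x,\mu)(y-x)$ have opposite signs whenever $y\ne x$. Therefore

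$$S(\mu)=\,]\mu,\mu+1[\,.$$

The open set $V:=S(\mu_0)$ contains $S(\mu_0)$, but it contains no $S(\mu)$ with $\mu\ne\mu_0$. Hence *$S$ is not u.s.c. at any point of $\Omega$.*

*Remark 7.* The upper semicontinuity proof in [2] chooses a weight $\xi'\in\Delta^+$ for $x_k\in S(\mu_k)$ and then treats it as independent of $k$. In Example 6, take $\mu_k=1/k$ and $x_k=1$ for $k\geq2$. The weight is proportional to $(1/k,1-1/k)$ and tends to $(0,1)\notin\Delta^+$. Since $F_1$ and $F_2$ are strongly monotone, assuming strict or strong monotonicity would not rescue the assertion.

To obtain a correct statement, we apply Lemma 3 with the weight as part of the parameter.

**Theorem 8.** *Let (P) hold, with $K$ not necessarily polyhedral. Assume either (A), or that $S_\xi(\mu)\neq\emptyset$ for all $\xi\in\Delta$ and $\mu\in\Omega$. Then the following hold.*

(i) *$S$ is Hausdorff continuous, and hence l.s.c., on $\Omega$.*

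(ii) *$S^w(\mu)=S^w_M(\mu)=\operatorname{cl}S(\mu)$ for all $\mu$, and this mapping is compact-valued and continuous on $\Omega$.*

(iii) *$S$ fails to be u.s.c. at $\mu_0$ if and only if there are $\mu_k\to\mu_0$ and $x_k\in S(\mu_k)\setminus S(\mu_0)$ such that $\{x_k\}$ converges to a point of $\operatorname{cl}S(\mu_0)\setminus S(\mu_0)$. In particular, $S$ is continuous at every $\mu_0$ for which $S(\mu_0)$ is closed.*

*Proof.* First, (A) implies the second alternative. Given $\xi\in\Delta$ and $\mu\in\Omega$, choose $\xi^k\in\Delta^+$ with $\xi^k\to\xi$, and $x_k\in S_{\xi^k}(\mu)$. These points lie in the single bounded set $S(\mu)$, so they have a cluster point. It belongs to $S_\xi(\mu)$ by continuity.

Lemma 3 with $T=\Delta\times\Omega$ now gives $S_\xi(\mu)=\{u(\xi,\mu)\}$ with $u$ jointly continuous. By Lemma 2,

$$u(\Delta^+,\mu)\subseteq S(\mu)\subseteq S^w(\mu)=u(\Delta,\mu). \tag{3}$$

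Since $\Delta^+$ is dense in the compact set $\Delta$, the set $S^w(\mu)$ is compact and equals $\operatorname{cl}S(\mu)$. Taking closures does not change $h$, so

$$h(S(\mu),S(\mu_0))=h(S^w(\mu),S^w(\mu_0))\le\max_{\xi\in\Delta}\|u(\xi,\mu)-u(\xi,\mu_0)\|. \tag{4}$$

The right side tends to $0$ as $\mu\to\mu_0$, because $u$ is continuous and $\Delta$ is compact. This proves (i) and the continuity of $S^w$.

To finish (ii), we use the standard Minty argument (cf. [16]). If $x\in S^w(\mu)$ and $y\in K$, then $\langle F_i(x,\mu),y-x\rangle\ge0$ for some $i$. By (P) at the $i$th unit vector, $\langle F_i(y,\mu),x-y\rangle\le0$. Hence $x\in S^w_M(\mu)$. If $x\in K\setminus S^w(\mu)$, choose $y\in K$ with $F(x,\mu)(y-x)\in-\operatorname{int}C$. For $z=x+s(y-x)$ with $s>0$ small, continuity gives $F(z,\mu)(x-z)\in\operatorname{int}C$. Hence $x\notin S^w_M(\mu)$.

For (iii), suppose that such sequences exist, with $x_k\to\bar x$. The complement of $\{\bar x,x_1,x_2,\dots\}$ is open and contains $S(\mu_0)$, but it contains no $S(\mu_k)$. Conversely, if $S$ is not u.s.c. at $\mu_0$, there are an open set $V\supseteq S(\mu_0)$, parameters $\mu_k\to\mu_0$, and points $x_k\in S(\mu_k)\setminus V$. By (i) and the compactness of $\operatorname{cl}S(\mu_0)$, a subsequence of $\{x_k\}$ converges to a point of $\operatorname{cl}S(\mu_0)\setminus V$. □

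*Remark 9.* Part (ii) contains the weak Minty result [2, Theorem 26] at full strength. Placing the Pareto set between the positively scalarized solutions and their closure, as in (3), is the idea of [5, 6]. Here the density follows at once from Lemma 3. Part (iii) is an instance of the general metric description of upper semicontinuity (cf. [17]).

The last two examples concern the sharpness of Theorem 8. The first shows that (P) cannot be weakened to (P⁺).

*Example 10.* Let $K=\Omega=[0,1]$, $F_1(x,\mu)=x$, and $F_2(x,\mu)=\mu(x-1)$. For $\xi\in\Delta^+$, the function $f_\xi(\cdot,\mu)$ has positive slope and a zero in $K$, so (A) and (P⁺) hold. Checking signs as in Example 6 gives $S(0)=\{0\}$ and $S(\mu)=\,]0,1[$ for $\mu>0$. Thus $S$ is neither u.s.c. nor Hausdorff continuous at $0$, although $S(0)$ is closed.

The second gives a class of problems in which the closedness condition in (iii) is also necessary. Related characterizations for vector optimization appear in [18].

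*Example 11.* Let $K$ be compact, $\Omega=\mathbb R^n$, and $F_i(x,\mu)=G_i(x)+\mu$, where each $G_i$ is continuous and strictly monotone. Then (P) holds. So does (A), since a scalar variational inequality with a continuous function on a nonempty compact convex set has a solution [19].

Suppose that $S(\mu_0)$ is not closed. By (3), some $x=u(\xi,\mu_0)$ with $\xi\in\Delta$ lies outside $S(\mu_0)$. For $\eta\in\Delta^+$ put

$$\mu_\eta:=\mu_0+\frac{f_\xi(x,\mu_0)-f_\eta(x,\mu_0)}{\eta_1+\dots+\eta_p}.$$

Then $f_\eta(x,\mu_\eta)=f_\xi(x,\mu_0)$, so $x\in S_\eta(\mu_\eta)\subseteq S(\mu_\eta)$. Since $\mu_\eta\to\mu_0$ as $\eta\to\xi$, the open set $\mathbb R^n\setminus\{x\}$ shows that $S$ is not u.s.c. at $\mu_0$. In this class, therefore, $S$ is continuous at $\mu_0$ exactly when $S(\mu_0)$ is closed.

## 4. Conclusions

The lower semicontinuity asserted in [2, Theorem 16] follows from Farkas' lemma and one inequality on a sphere, with no boundedness assumption. The upper semicontinuity asserted there is false. Under (A) and (P), the theorem becomes true on every closed convex set if continuity is taken in the Hausdorff sense, or if the Pareto solution sets are assumed closed. The results of [2] on partially strong pseudomonotonicity and on error bounds have not been considered here.
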